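# How many previous quasi-Newton conditions can a limited-memory variable metric method satisfy?

Claude

*Autonomous unpublished manuscript*

**Abstract:**

On strictly convex quadratic functions, the corrected BNS methods of Vlček and Lukšan satisfy the quasi-Newton conditions with all $m$ stored steps, provided that these are linearly independent. We determine how far this property can be extended. To this end we count the independent linear combinations of the stored conditions that one symmetric positive definite matrix can satisfy.

For every real analytic uniformly convex function, the least count over all linearly independent steps is exactly $\max(1,m-\nu)$, where $\nu$ is the number of linear forms on which the nonquadratic part depends. For prescribed directions, we find the least count over all functions with condition number below $\kappa$. It equals $\lfloor 2\kappa m/(\kappa+1)^2\rfloor+1$ for orthogonal directions. Finally, in sufficiently high dimension the count can stay equal to one during any given number of unit steps of the BNS method, with condition number arbitrarily close to one.

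**Keywords:**
Unconstrained minimization, variable metric methods, limited-memory methods, multiple quasi-Newton conditions, lower bounds

## 1 Introduction

This report concerns the limits of vector corrections in variable metric methods for the problem

$$\min f(x):\ x\in\mathcal R^N .$$

These methods take steps $s_k=x_{k+1}-x_k=-t_kH_kg_k$, where $g_k=\nabla f(x_k)$, $t_k>0$ and $H_k$ is symmetric positive definite (SPD). The steps are required to satisfy the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\varepsilon_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k, \tag{1.1}$$

with fixed $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. The BNS method [1] keeps the last $m$ steps and the corresponding vectors $y_k=g_{k+1}-g_k$ as columns of matrices $S$ and $Y$. Among the quasi-Newton conditions $Hy_k=s_k$, it guarantees only the newest one.

Vlček and Lukšan [11] study the updates

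$$H=SMS^T+\zeta(I-SK^TY^T)(I-YKS^T),\qquad \zeta>0, \tag{1.2}$$

and obtain the matrices $K,M$ from triangular decompositions of $S^TY$. For a strictly convex quadratic function and linearly independent steps, they prove that all pivots are positive and that $HY=S$.

Schnabel [9] showed that an SPD solution of $HY=S$ exists if and only if $S^TY$ is SPD, and it is well known that this usually fails for other functions. Later methods therefore modify the block update or accept a residual, see [4], [10], [12], [13]. We know of no earlier result that determines how many of the conditions can be retained.

We assume throughout that $2\le m\le N$ and that $S$ has full column rank. A *corrected condition* is a linear combination $HYc=Sc$ of the stored ones. The number

$$r=\max\{\dim\ker(HY-S):\ H\text{ is SPD}\} \tag{1.3}$$

bounds what any update can achieve, whatever its form or cost. We prove three main results about it.

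- **A given function.** Let $f$ be real analytic and uniformly convex, and let $\nu$ be the least integer such that $f$ is a quadratic plus a function of $\nu$ linear forms. Then the least value of $r$ is $\max(1,m-\nu)$. This value persists along a suitable sequence that satisfies (1.1) and converges to the minimizer. Tolerating any relative error below 100% does not raise it.
- **Given directions.** Over all steplengths and all functions with condition number below $\kappa$, the least value of $r$ is $\lceil\ell/2\rceil$. Here $\ell$ is the least dimension of a subspace whose distance from each unit direction is less than $(\kappa-1)/(\kappa+1)$.
- **The BNS method.** The sequences in the first two results do not come from a particular update. For $N\ge n+2$, the value $r=1$ also occurs throughout the first $n$ unit steps of the BNS method, for an open set of starting points and a function with condition number arbitrarily close to one.

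Section 2 collects elementary properties of $r$. The three results are proved in Sections 3, 4 and 5. Section 3 also gives the values of $r$ for typical steps and shows that analyticity cannot be omitted.

## 2 Counting the corrected conditions

In this section we express $r$ by means of $A=S^TY$. We denote by $p$ the number of positive eigenvalues of $A+A^T$. A subspace of $\mathcal R^m$ is called *admissible* if the bilinear form $c^TAc'$ is symmetric and positive definite on it. The first lemma is Schnabel's criterion, applied to a subspace.

**Lemma 2.1.** *The number $r$ is the largest dimension of an admissible subspace. The maximum in (1.3) is attained by a matrix of the form (1.2).*

**Proof.** On $\ker(HY-S)$ we have $c^TAc'=(Sc)^TH^{-1}Sc'$, so this kernel is admissible. Conversely, let the columns of $Z$ be a basis of an admissible subspace, and take $K=M=Z(Z^TAZ)^{-1}Z^T$ in (1.2). Then $MAZ=Z$, which gives $HYZ=SZ$. Both terms of (1.2) are symmetric positive semidefinite. If $u^THu=0$, then $Z^TS^Tu=0$, hence $u^THu=\zeta|u|^2$ and $u=0$. □

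To treat approximate satisfaction, we write $\|u\|_{H^{-1}}^2=u^TH^{-1}u$ and define the relative error

$$e_H(c)=\|HYc-Sc\|_{H^{-1}}\big/\|Sc\|_{H^{-1}},\qquad c\ne0 .$$

**Lemma 2.2.** *We have*

$$\lceil p/2\rceil\le r\le p,\qquad r\le m-\tfrac12\operatorname{rank}(A-A^T). \tag{2.1}$$

*Moreover, if $H$ is SPD and $e_H<1$ at all nonzero vectors of a subspace, then this subspace has dimension at most $p$.*

**Proof.** For a skew-symmetric form of rank $2j$ on a space of dimension $n$, the largest subspace on which the form vanishes has dimension $n-j\ge\lceil n/2\rceil$. Apply this to $A-A^T$ on $\mathcal R^m$, and on a $p$-dimensional subspace where $A+A^T$ is positive definite. This gives the last and the first inequality. The remaining assertions follow from

$$\|HYc-Sc\|^2_{H^{-1}}=\|Sc\|^2_{H^{-1}}+(Yc)^THYc-2c^TAc,$$

which shows that $e_H(c)<1$ implies $c^TAc>0$. □

Insisting on the newest condition costs at most one unit. Indeed, let $e_m$ be the last coordinate vector and let $e_m^TAe_m>0$. Take the vectors $c$ of an admissible subspace that satisfy $c^TAe_m=e_m^TAc=0$. Together with $e_m$ they again span an admissible subspace.

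The numbers $r$ and $p$ are invariant under affine changes of variables and positive scalings of $f$. They are also unchanged when $S$ and $Y$ are multiplied on the right by the same nonsingular matrix. Hence they depend only on the set of $m+1$ points involved, and we may compute them from the chords that join one of these points to the others.

**Lemma 2.3.** *Let $f\in C^2$ have a minimizer $x^*$ with positive definite Hessian $G$. There is $\delta>0$ such that $g_k^Ts_k<0$ and both inequalities (1.1) are strict whenever $0<|x_k-x^*|<\delta$ and $|x_{k+1}-x^*|<\delta|x_k-x^*|$.*

**Proof.** Divide $g_k^Ts_k$, $f(x_{k+1})-f(x_k)$ and $g_{k+1}^Ts_k$ by $(x_k-x^*)^TG(x_k-x^*)$. By Taylor's theorem, the quotients tend uniformly to $-1$, $-1/2$ and $0$ as $\delta\to0$. □

## 3 The number of conditions for a given function

In this section $f\in C^2(\mathcal R^N)$ is fixed and uniformly convex, that is, $\nabla^2f\succeq\mu I$ for some $\mu>0$. Section 3.1 gives a lower bound for $r$, and Section 3.2 shows that it is attained for every analytic $f$. Typical steps are treated in Section 3.3 and a nonanalytic example in Section 3.4.

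### 3.1 Nonlinear dimension

Let $\nu$ be the least integer such that $f$ is the sum of a polynomial of degree at most two and a function of $\nu$ linear forms. Thus $\nu=0$ for quadratics, and $\nu=N$ for $\sum_i\cosh x_i$. For a fixed point $\bar x$ we put

$$G=\nabla^2f(\bar x),\qquad h(x)=\nabla f(x)-\nabla f(\bar x)-G(x-\bar x),\qquad \mathcal D=\operatorname{span}\{h(x):x\in\mathcal R^N\}.$$

**Lemma 3.1.** *We have $\dim\mathcal D=\nu$, and $r\ge\max(1,m-\nu)$ for any $m$ linearly independent steps.*

**Proof.** Suppose that $f$ minus a quadratic depends on $\nu$ linear forms. The gradient of this difference lies in a fixed subspace of dimension $\nu$. So do the directional derivatives of this gradient, and therefore so does $h(x)$. Conversely, $h$ is the gradient of $f$ minus its quadratic Taylor polynomial, so that difference is constant along $\mathcal D^\perp$. This proves $\dim\mathcal D=\nu$.

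The columns of $Y-GS$ lie in $\mathcal D$. On the subspace $\{c:Sc\perp\mathcal D\}$ we therefore have $c^TAc'=(Sc)^TGSc'$. This subspace is admissible and has dimension at least $m-\nu$. Finally, $r\ge1$ because $s_k^Ty_k>0$. □

### 3.2 The worst steps

Let $C$ be an $N\times N$ matrix with $C+C^T\succ0$. The map

$$F(x)=C(x-\bar x)+\nabla f(x)-\nabla f(\bar x)$$

is continuous and uniformly monotone, hence a bijection of $\mathcal R^N$, see [7, Section 6.4]. Its derivative is nonsingular everywhere. For analytic $f$ and $v\neq0$, the equation

$$F(x(t))=tv,\qquad t\in\mathcal R, \tag{3.1}$$

therefore defines an analytic curve with $x(0)=\bar x$. For $C=I$, this is a straight line in Minty's parametrization [6] of the graph of $\nabla f$.

Steps between points of this curve satisfy $CS+Y=va^T$, where $a$ is the vector of increments of $t$. Consequently

$$c^TAc=-(Sc)^TC(Sc)<0\qquad\text{whenever } a^Tc=0,\ Sc\ne0. \tag{3.2}$$

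It remains to make the curve span enough dimensions. The next lemma does so. It resembles the classical fact that a general hyperplane section of a nondegenerate irreducible variety is nondegenerate, see [2], but its proof does not use that fact.

**Lemma 3.2.** *Let $f$ be real analytic and $1\le k\le\min(N,\nu+1)$. Then $C$ and $v$ can be chosen so that the curve (3.1) contains points $z_1,\dots,z_k$ for which the vectors $z_j-\bar x$ are linearly independent.*

**Proof.** For $k=1$ we take $C=I$, any $v\ne0$ and $z_1=x(1)$. Suppose that the assertion holds for some $k$ with $k\le\nu$ and $k<N$. Let $X$, $\Gamma$ and $R=\Gamma-GX$ be the matrices with columns $z_j-\bar x$, $\nabla f(z_j)-\nabla f(\bar x)$ and $h(z_j)$. The points lie on the curve if and only if

$$CX+\Gamma=va^T \tag{3.3}$$

for some $a\in\mathcal R^k$.

We first arrange that

$$\operatorname{rank}R=k,\qquad v\notin\operatorname{range}R. \tag{3.4}$$

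The function $\det(R^TR)$ is analytic in $(z_1,\dots,z_k)$. It is not identically zero, because $k\le\dim\mathcal D$. An arbitrarily small change of the points therefore gives matrices $X',\Gamma',R'$ with $\operatorname{rank}R'=k$. Since $k<N$, there is $v'\notin\operatorname{range}R'$ arbitrarily close to $v$. Put

$$C'=C+(v'a^T-\Gamma'-CX')(X'^TX')^{-1}X'^T .$$

Then $C'X'+\Gamma'=v'a^T$. By (3.3), $C'$ is as close to $C$ as we wish, so $C'+C'^T\succ0$. After dropping the primes, both (3.3) and (3.4) hold.

The tangent $\dot x(0)$ satisfies $(C+G)\dot x(0)=v$, and (3.3) gives $(C+G)X=va^T-R$. If $\dot x(0)=Xc$ for some $c$, then

$$Rc=(a^Tc-1)v .$$

By (3.4) this forces both $a^Tc=1$ and $c=0$, which is impossible. Hence the curve leaves $\bar x+\operatorname{range}X$, and any of its points outside this set can serve as $z_{k+1}$. □

**Theorem 3.1.** *Let $f$ be real analytic and uniformly convex, and let $2\le m\le N$. The least value of $r$ over all $m$ linearly independent consecutive steps is $\max(1,m-\nu)$.*

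*Moreover, there is a sequence $\{x_k\}$ that satisfies (1.1) and converges superlinearly to the minimizer, in which any $m$ consecutive steps are linearly independent and have*

$$r=p=\max(1,m-\nu).$$

*For these steps, no SPD matrix has $e_H<1$ throughout a subspace of larger dimension.*

**Proof.** Let $\bar x$ be the minimizer $x^*$ and let $n=\min(m,\nu+1)$. Take the curve from Lemma 3.2 with $k=n$. It lies in no affine subspace of dimension less than $n$. By analyticity, it meets each such subspace only for isolated values of $t$.

We can therefore choose points $x_0,x_1,\dots\ne x^*$ on the curve successively so that each lies outside the affine hull of its $n$ predecessors (or of all of them, if there are fewer), and so that

$$|x_0-x^*|<\delta,\qquad 0<|x_{k+1}-x^*|<\frac{\delta}{k+1}|x_k-x^*|, \tag{3.5}$$

with $\delta$ from Lemma 2.3. Any $n$ consecutive steps are then linearly independent. By (3.2), their form $c^TAc$ is negative definite on a subspace of dimension $n-1$.

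These properties and (3.5) are open conditions, and each point occurs in only finitely many of them. Hence each $x_k$ can be moved freely within a small ball without destroying any of them. Since $m\le N$, we can move the points successively so that any $m+1$ consecutive ones are affinely independent.

Any $m$ consecutive steps contain $n$ consecutive steps, so they satisfy

$$p\le m-(n-1)=\max(1,m-\nu).$$

Lemmas 2.2, 2.3 and 3.1 complete the proof. □

Thus each nonlinear variable costs exactly one condition in the worst case, until only one condition is left. For $\nu\geq1$, the steps in this sequence necessarily become nearly dependent. If the normalized steps were uniformly linearly independent, continuity of the Hessian would give $p=m$ near $x^*$. The influence of the directions is studied in Section 4.

### 3.3 Typical steps

For typical steps, a second obstruction comes from the asymmetry of $A$. The next lemma does not need analyticity.

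**Lemma 3.3.** *Let $j=\min(\nu,\lfloor m/2\rfloor)$. There are $m$ linearly independent consecutive steps with $\operatorname{rank}(A-A^T)\ge2j$.*

**Proof.** Consider the span of the vectors $(x-\bar x,h(x))$, $x\in\mathcal R^N$. It is closed and $h(x)=o(|x-\bar x|)$, so it contains $\mathcal R^N\times\{0\}$. Hence it equals $\mathcal R^N\times\mathcal D$. On this space the skew-symmetric form

$$\omega\big((u,w),(u',w')\big)=u^Tw'-u'^Tw$$

has rank $2\nu$.

Choose points $z_i$ whose vectors form a basis of this space. In the notation of the proof of Lemma 3.2, the matrix of $\omega$ is $X^TR-R^TX=X^T\Gamma-\Gamma^TX$. A skew-symmetric matrix of rank $2\nu$ has a nonsingular principal submatrix of order $2\nu$. By expansion of the Pfaffian, it also has one of order $2j$. Keep $\bar x$ and the corresponding $2j$ points, add $m-2j$ arbitrary points, and perturb all of them slightly to make them affinely independent. □

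Together with (2.1) and Lemma 3.1, this gives a converse to the theorems of [11].

**Corollary 3.1.** *Let $f\in C^2$ be uniformly convex and $2\le m\le N$. Then $r=m$ for all linearly independent steps if and only if $f$ is quadratic. If $m\ge2\nu$, the least value of $r$ is $m-\nu$.*

**Theorem 3.2.** *Let $f$ be real analytic and uniformly convex, and let $2\le m\le N$. For almost all tuples $(x_0,\dots,x_m)$ we have*

$$\max(1,m-\nu)\le r\le\max(\lceil m/2\rceil,m-\nu). \tag{3.6}$$

*Every integer in this range is the value of $r$ on a nonempty open set of tuples.*

**Proof.** By Lemma 3.3, some minor of $A-A^T$ of order $2j$ is a nonzero analytic function of the tuple. It is therefore nonzero on an open set of full measure. On this set, (3.6) follows from (2.1) and Lemma 3.1.

The lower value is taken on an open set, because the negative subspaces in the proof of Theorem 3.1 persist under perturbation. Near the tuple $x_i=x_0+\epsilon e_i$, $1\le i\le m$, with small $\epsilon$, we have $p=m$ and hence $r\ge\lceil m/2\rceil$. So the upper value is also taken on an open set.

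By Lemma 2.1 and the Tarski–Seidenberg theorem, $r$ is determined by the signs of finitely many polynomials in the entries of $A$. Each of them is analytic in the tuple. Hence $r$ is locally constant on an open dense set $\Omega$ of affinely independent tuples.

Choose tuples $(x_i)$ and $(x_i')$ with the two extreme values of $r$ so that all the mixed tuples $(x_0',\dots,x'_{i-1},x_i,\dots,x_m)$, $0\le i\le m+1$, lie in $\Omega$. This is possible because it imposes finitely many open dense conditions on the pair. Deleting one point restricts the form $A$ to a hyperplane, which lowers $r$ by zero or one. Replacing one point therefore changes $r$ by at most one, and the mixed tuples take all intermediate values. □

Table 1 lists these values for $m=5$, the memory size used in [11].

| $\nu$ | 0 | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|---|
| values of $r$ on open sets | 5 | 4 | 3 | 2, 3 | 1, 2, 3 |

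Table 1. Numbers of satisfiable conditions for analytic $f$ and $m=5$.

### 3.4 The role of analyticity

**Theorem 3.3.** *There is a uniformly convex $f\in C^\infty(\mathcal R^8)$ with $\nu=8$ such that $r\ge2$ for any eight linearly independent consecutive steps.*

**Proof.** Write $x=(x',x'')\in\mathcal R^3\times\mathcal R^5$. Take five disjoint closed balls in $\mathcal R^3$ such that no plane meets four of them. Let $\beta_i\not\equiv0$ be a smooth function supported in the $i$th ball, and put

$$f(x)=\tfrac12|x|^2+\epsilon\varphi(x),\qquad \varphi(x)=\sum_{i=1}^5\beta_i(x')\sin x_i''.$$

The first two derivatives of $\varphi$ are bounded, so $f$ is uniformly convex for small $\epsilon>0$. For $\bar x'$ outside the balls we have $h=\epsilon\nabla\varphi$. If $\varphi$ is constant along $(w',w'')$, then $w'=0$ because the balls are bounded, and then $w''=0$. Hence $\nu=8$.

Consider nine affinely independent points. If their components $x'$ meet at most three balls, the values of $\nabla\varphi$ at these points lie in a subspace of dimension six. The argument of Lemma 3.1 then gives $r\ge2$.

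Otherwise, four of the points have their components $x'$ in different balls. Let $X$ consist of the three chords from one of these points to the others, and $\Gamma$ of the corresponding gradient differences. By compactness of the balls and boundedness of $\nabla\varphi$,

$$|Xc|\ge c_1|c|,\qquad |\Gamma c-Xc|\le c_2\epsilon|c|,$$

with positive constants independent of the points and of $\epsilon$. For $\epsilon<c_1/c_2$ we get $(Xc)^T\Gamma c>0$ for all $c\ne0$. Hence $p\ge3$, and $r\ge2$ by (2.1). □

## 4 The number of conditions for given directions

We now fix linearly independent unit vectors $u_0,\dots,u_{m-1}$ and let the function vary. For $\kappa>1$, let $\mathcal F_\kappa$ consist of the $C^2$ functions that satisfy $\mu I\preceq\nabla^2f\preceq LI$ on $\mathcal R^N$ for some $0<\mu\le L<\kappa\mu$. We put

$$q=\frac{\kappa-1}{\kappa+1},\qquad \ell=\min\{\dim\mathcal V:\ \operatorname{dist}(u_k,\mathcal V)<q\ \text{ for all }k\},$$

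where $\mathcal V$ ranges over linear subspaces. Thus $\ell$ is the first index at which the Kolmogorov width [8] of the set of directions falls below $q$.

The extremal function below is obtained by interpolation along a rapidly converging sequence. This is a familiar device in quasi-Newton counterexamples, see e.g. [5].

**Theorem 4.1.** *The least value of $r$ over all $f\in\mathcal F_\kappa$ and all consecutive steps $s_k$ that are positive multiples of $u_k$ is $\lceil\ell/2\rceil$. It is attained with $f\in C^\infty$ and with steps satisfying (1.1).*

**Proof.** Let $\mathcal S$ be the span of the directions.

*Lower bound.* Scale $f$ so that $\mu+L=2$. Then $\|\nabla^2f-I\|\le(L-\mu)/(L+\mu)<q$. Define a linear map $E:\mathcal S\to\mathcal R^N$ by $Es_k=y_k-s_k$, so that $|Eu_k|<q$.

On a subspace of $\mathcal S$ of dimension $m-p$ we have $s^T(s+Es)\le0$, and hence $|Es|\ge|s|$. Therefore at most $p$ singular values of $E$ are less than one. Let $\mathcal V$ be spanned by the corresponding right singular vectors. Then $\operatorname{dist}(u_k,\mathcal V)\le|Eu_k|<q$. Thus $p\ge\ell$, and (2.1) gives $r\ge\lceil\ell/2\rceil$.

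*Extremal data.* Let $\mathcal V$ attain the minimum that defines $\ell$. Projecting it onto $\mathcal S$ increases neither its dimension nor the distances, so we may assume $\mathcal V\subset\mathcal S$. Let $P$ be the orthogonal projector onto $\mathcal V$, and let $J=PJP$ be skew-symmetric of rank $2\lfloor\ell/2\rfloor$. Choose $\epsilon>0$ and $q'<q$ such that $B=P+\epsilon J$ satisfies $|Bu_k-u_k|<q'$ for all $k$.

Suppose that $Y=BS$, and let $\mathcal Z$ be admissible. Since $c^TAc=|PSc|^2$, the map $PS$ is injective on $\mathcal Z$. Symmetry means that the form $J$ vanishes on $PS\mathcal Z\subset\mathcal V$. Hence $\dim\mathcal Z\le\ell-\lfloor\ell/2\rfloor=\lceil\ell/2\rceil$. It remains to find a function for which $Y=BS$.

*Interpolation.* For small $\delta>0$ put

$$s_k=\delta^ku_k,\qquad x_k=-(s_k+\dots+s_{m-1}),\qquad x_m=0 .$$

Since $x_k/|x_k|\to-u_k$ as $\delta\to0$, we may assume $|(B-I)x_k|\le q'|x_k|$ for $k<m$. A suitable multiple $E_k$ of a Householder reflection is then symmetric and satisfies $E_kx_k=(B-I)x_k$ and $\|E_k\|\le q'$.

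Consecutive numbers $\lambda_k=\ln|x_k|$, $k<m$, differ by $|\ln\delta|+o(1)$. Choose a smooth matrix function $E(\lambda)$ that equals $E_k$ near $\lambda_k$, is constant outside $[\lambda_{m-1},\lambda_0]$, and moves along the segments joining consecutive matrices $E_k$. This can be done with $\|E'\|+\|E''\|=O(1/|\ln\delta|)$. Put

$$f(x)=\tfrac12x^T\big(I+E(\ln|x|)\big)x,\qquad f(0)=0 .$$

This function is quadratic near the origin and hence smooth. The first and second derivatives of $\ln|x|$ are $O(|x|^{-1})$ and $O(|x|^{-2})$. Therefore, uniformly in $x\neq0$,

$$\nabla^2f(x)=I+E(\ln|x|)+O(1/|\ln\delta|),$$

and $f\in\mathcal F_\kappa$ for small $\delta$. Moreover $g_k=Bx_k$ for $0\le k\le m$, so $Y=BS$.

Finally, $f(x_k)=\frac12x_k^Tg_k\ge\frac12(1-q)|x_k|^2$ and $|x_{k+1}|=O(\delta)|x_k|$. After division by $2f(x_k)$, the quantities $g_k^Ts_k$, $f(x_{k+1})-f(x_k)$ and $g_{k+1}^Ts_k$ tend to $-1$, $-1/2$ and $0$. This gives (1.1) for small $\delta$. □

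**Corollary 4.1.** *For mutually orthogonal directions, the least value of $r$ over $\mathcal F_\kappa$ and all steplengths is*

$$\left\lfloor\frac{2\kappa m}{(\kappa+1)^2}\right\rfloor+1 .$$

**Proof.** If $P$ is the orthogonal projector onto a subspace of dimension $j$, then $\sum_k|u_k-Pu_k|^2\ge m-j$. For $j\le m$, all the terms can be made equal to $1-j/m$, because every real symmetric matrix is orthogonally similar to one with constant diagonal [3]. This is the classical width of the octahedron, see [8]. Hence $\ell=\lfloor m(1-q^2)\rfloor+1$, where $1-q^2=4\kappa/(\kappa+1)^2$. □

By a change of variables, the corollary also applies to directions conjugate with respect to an SPD matrix, with the condition number measured relative to that matrix. For $m=5$, the guaranteed count is three for $\kappa\le(3+\sqrt5)/2$, two for larger $\kappa\le4+\sqrt{15}$, and one beyond that.

Uniform linear independence alone does not guarantee a second condition. Let $u_k=\sqrt{1-\sigma^2}\,w+\sigma w_k$, where $w,w_0,\dots,w_{m-1}$ are orthonormal and $0<\sigma<q$. The smallest singular value of the matrix of directions is $\sigma$ for every $m$, and yet $\ell=1$.

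## 5 Steps generated by the BNS method

In this section the steps come from the BNS method with any memory size, $H_0=I$, unit stepsizes and the scaling $\zeta=s^Ty/y^Ty$ used in [11]. Here $(s,y)$ is the newest pair. We use the representation

$$H_k=\frac{ss^T}{s^Ty}+V^T\hat HV,\qquad V=I-\frac{ys^T}{s^Ty},\qquad \hat H=\zeta I+[\hat S,\hat Y]\,\hat M\,[\hat S,\hat Y]^T . \tag{5.1}$$

The matrices $\hat S,\hat Y$ contain the older stored pairs. The matrix $\hat M$ depends continuously on them and on $\zeta$ as long as all $s_j^Ty_j$ are positive, see [1].

We say that $f$ has *property* $(P_n)$ if the following statements hold for all starting points in a nonempty open set.

1. The first $n$ steps satisfy (1.1) and are linearly independent.
2. The matrix $A=S^TY$ formed from all these steps has $p=1$.
3. Every principal minor of $A$ of order $j$ has the sign $(-1)^{j-1}$.

By statement 2, $r=1$ in each of these iterations, and no SPD matrix has $e_H<1$ on a two-dimensional subspace. By statement 3, every pivot after the first is negative, whichever pairs are retained and however they are ordered. Hence neither complete decomposition of [11] exists for two or more of these pairs.

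**Theorem 5.1.** *Let $n\ge2$ and $N\ge n+2$.*

*(a) For every $\kappa>1$, some real analytic $f\in\mathcal F_\kappa$ has property $(P_n)$.*

*(b) Let $f$ be real analytic and uniformly convex. Suppose that there is a line on which $f$ is not quadratic and along which the gradients of $f$ span $\mathcal R^N$. Then $f$ has property $(P_n)$ after a suitable nonsingular affine change of variables.*

**Proof.** We keep the iterates close to a line and arrange that the transversal components of the steps and gradient differences resemble those of a concave quadratic.

*Step 1: The iteration on the line.* Let $\phi$ be an analytic, nonquadratic function of one variable with $\phi'(0)=0$ and $\phi''(0)=1$. Then $\phi'(\xi)=\xi(1+\theta(\xi))$, where $\theta(\xi)\sim c\xi^l$ with $c\ne0$ and $l\ge1$. For small $\xi_0\neq0$, put $\gamma_k=\phi'(\xi_k)$ and define the secant iterates

$$\xi_1=\xi_0-\gamma_0,\qquad \xi_{k+1}=\xi_k-\zeta_k\gamma_k,\qquad \zeta_k=\frac{\xi_k-\xi_{k-1}}{\gamma_k-\gamma_{k-1}} .$$

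We also put $\rho_k=\gamma_k/(\gamma_k-\gamma_{k-1})$. We have

$$\frac{\xi_1}{\xi_0}=-\theta(\xi_0),\qquad \frac{\xi_{k+1}}{\xi_k}=\frac{\xi_{k-1}\big(\theta(\xi_k)-\theta(\xi_{k-1})\big)}{\gamma_k-\gamma_{k-1}} .$$

By induction, the first $n$ of these ratios are nonzero for small $\xi_0$ and tend to zero with $\xi_0$. Hence $\rho_k\to0$ and $\zeta_k\to1$. By Lemma 2.3, these steps satisfy (1.1) strictly for $\phi$.

*Step 2: The transversal components.* For $0\le k\le n$, let $h_k=(2^k,3^k,\dots,N^k)^T\in\mathcal R^{N-1}$. These vectors are linearly independent, and $h_{k+1}-h_k=\Lambda h_k$ with $\Lambda=\operatorname{diag}(1,\dots,N-1)$. Define

$$w_0=-h_0,\qquad w_k=-\rho_kw_{k-1}-\zeta_k\big(h_k-\rho_k(h_k-h_{k-1})\big),\quad 1\le k<n,$$

and $z_0=0$, $z_{k+1}=z_k+w_k$. Note that $w_k\to-h_k$ as $\xi_0\to0$.

Suppose that $f_\eta$ is a family of smooth functions on $\mathcal R\times\mathcal R^{N-1}$ such that, locally uniformly in $(\xi,z)$ as $\eta\to0$,

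$$f_\eta(\xi,\eta z)\to\phi(\xi),\qquad \nabla f_\eta(\xi,\eta z)=\big(\phi'(\xi)+o(1),\ \eta\chi(\xi,z)+o(\eta)\big), \tag{5.2}$$

where $\chi$ is continuous and $\chi(\xi_k,z_k)=h_k$ for $0\le k\le n$. We claim that the BNS iterates from $x_0=(\xi_0,0)$ satisfy

$$x_k=\big(\xi_k+o(1),\ \eta z_k+o(\eta)\big),\qquad g_k=\big(\gamma_k+o(1),\ \eta h_k+o(\eta)\big),\qquad k\le n. \tag{5.3}$$

This is clear for $k=0,1$. Assume it up to some $k\ge1$, and put $\rho=s^Tg_k/s^Ty$ and $\tilde g=Vg_k=g_k-\rho y$. The transversal components of $\tilde g$ and of all stored vectors are $O(\eta)$. Since $s^T\tilde g=0$ and the first component of $s$ has a nonzero limit, the first component of $\tilde g$ is $O(\eta^2)$.

Hence the product of $\tilde g$ with every stored vector is $O(\eta^2)$. All $s_j^Ty_j$ have positive limits, so (5.1) yields

$$s_k=-H_kg_k=-\rho s-\zeta\tilde g+O(\eta^2).$$

Here $\rho\to\rho_k$ and $\zeta\to\zeta_k$. The definitions of $\xi_{k+1}$ and $w_k$, together with (5.2), now give (5.3) for $k+1$.

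*Step 3: The matrix $A$.* Let $\sigma^T$ and $\tau^T$ be the first rows of $S$ and $Y$. By (5.3),

$$A=\sigma\tau^T-\eta^2Q,\qquad \lim_{\eta\to0}Q_{ij}=-w_i^T\Lambda h_j,\qquad 0\le i,j<n .$$

As $\xi_0\to0$, the limit matrix tends to the SPD matrix $(h_i^T\Lambda h_j)$. Thus $Q+Q^T\succ0$ if we first fix a small $\xi_0$ and then take $\eta$ small.

In particular $Q$ is nonsingular, so the transversal parts of the steps are linearly independent. Also $c^TAc<0$ for all nonzero $c\perp\sigma$. Since $A$ has a positive diagonal, $p=1$. Conditions (1.1) hold strictly by Step 1, (5.2) and (5.3).

For a set $\mathcal I$ of $j$ indices, the corresponding principal minor is

$$\det A_{\mathcal I}=(-\eta^2)^j\det Q_{\mathcal I}\,\big(1-\eta^{-2}\tau_{\mathcal I}^TQ_{\mathcal I}^{-1}\sigma_{\mathcal I}\big),$$

and $\det Q_{\mathcal I}>0$. Let $i$ be the smallest index in $\mathcal I$. If we let $\eta\to0$ and then $\xi_0\to0$, both $\sigma_{\mathcal I}/\sigma_i$ and $\tau_{\mathcal I}/\tau_i$ tend to the first coordinate vector, and $Q_{\mathcal I}$ tends to an SPD matrix.

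For fixed small $\xi_0$, the product $\sigma_i\tau_i$ has a positive limit as $\eta\to0$. Hence so does $\tau_{\mathcal I}^TQ_{\mathcal I}^{-1}\sigma_{\mathcal I}$, and $\det A_{\mathcal I}$ has the sign $(-1)^{j-1}$ for small $\eta$.

All these properties persist under small changes of the starting point, so $f_\eta$ has property $(P_n)$. It remains to construct the families (5.2).

*Step 4: Proof of (a).* Take $\phi(\xi)=(1-\epsilon)\xi^2/2+\epsilon(1-\cos\xi)$ with $\epsilon>0$ and $1-2\epsilon>1/\kappa$. Choose a vector $a(\xi)$ of trigonometric polynomials with $a(\xi_k)=h_k-z_k$ for $k\le n$, and put

$$f_\eta(\xi,x')=\phi(\xi)+\tfrac12|x'|^2+\eta\sum_ia_i(\xi)\sin x_i' .$$

Then (5.2) holds with $\chi=z+a(\xi)$. The Hessian equals $\operatorname{diag}(\phi'',I)+O(\eta)$ uniformly, so $f_\eta\in\mathcal F_\kappa$ for small $\eta$.

*Step 5: Proof of (b).* Write the line as $\bar x+\xi v$, where $\bar x$ minimizes $f$ on it. Scale $v$ so that $\phi(\xi)=f(\bar x+\xi v)$ satisfies $\phi''(0)=1$.

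The components of $g(\xi)=\nabla f(\bar x+\xi v)$ are linearly independent analytic functions. They therefore have linear combinations $\psi_j(\xi)\sim\xi^{l_j}$ with $l_0>\dots>l_n\ge0$. Since $\xi_{k+1}/\xi_k\to0$, the product of the diagonal entries dominates all other terms of $\det[\psi_j(\xi_k)]$. Thus $g(\xi_0),\dots,g(\xi_n)$ are linearly independent for small $\xi_0$.

Consider the linear map that sends $g(\xi_k)$ to $(\gamma_k,h_k)$. It is injective on the span of these gradients, and its first component is $g\mapsto v^Tg$. Since $\gamma_0\ne0$, its domain has a complement within $v^\perp$ and its range has a complement within $e_1^\perp$. Mapping the first complement isomorphically onto the second, we obtain a nonsingular matrix $[v,B]^T$ with $B^Tg(\xi_k)=h_k$. The functions

$$f_\eta(\xi,x')=f(\bar x+\xi v+\eta Bx')$$

then satisfy (5.2) with $\chi=B^Tg(\xi)$. □

The hypothesis of (b) holds, for example, for $\sum_i\cosh x_i$ and any line through the origin whose direction has distinct positive components. The change of variables in (b) may be badly conditioned. Theorem 5.1 concerns finitely many iterations, and we do not know whether the BNS method can keep $r=1$ indefinitely with linearly independent stored steps for every $m$.
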